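\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\tra}{{\mathsf T}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\defi}{\stackrel{\text{\tiny def}}{=}}
\DeclareMathOperator{\ima}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pdet}{pdet}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Sharp data-independent bounds for non-increasing solutions of Generalised Riccati Difference Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

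\begin{document}
\maketitle

\begin{abstract}
This paper shows that a non-increasing solution of the generalised Riccati difference equation with positive semidefinite weights slows down at a rate that depends only on the order $n$ of the system. No stabilisability, detectability or non-singularity assumption is made. The $k$-th decrement of the solution is at most $n/k$ times its total decrement, and the angles which measure the $k$-th change of the matrix $R+B^\tra X_kB$ add up to at most $\pi n/(2k)$. Both bounds are attained for $k=n$, and are asymptotically attained when $n$ and $k\ge n$ grow in any fixed proportion. When the nilpotent part of the closed loop is deflated, $n$ is replaced by the order of the reduced equation. The second bound comes from a triangle inequality between shifted subspaces. The same argument shows that the partial autocorrelation of a stationary scalar ARMA$(p,q)$ process at lag $k>p$ has modulus at most $\sin\frac{\pi q}{2(k+q-p)}$, whatever its coefficients.
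\end{abstract}

\section{Introduction}
\label{secintro}
Consider the system
\begin{equation}
\label{sys}
x_{t+1}=A\,x_t+B\,u_t,\qquad x_t\in\real^n,\quad u_t\in\real^m,
\end{equation}
and the Linear Quadratic (LQ) problem of minimising, over a horizon of length $k$, the index
\begin{equation}
\label{cost}
J_k(x_0,u)\defi\sum_{t=0}^{k-1}\ell(x_t,u_t)+x_k^\tra P\,x_k,\qquad
\ell(x,u)\defi\begin{bmatrix}x\\u\end{bmatrix}^\tra\Pi\begin{bmatrix}x\\u\end{bmatrix}.
\end{equation}
Throughout the paper the weights are real and satisfy
\[
\Pi=\begin{bmatrix}Q&S\\S^\tra&R\end{bmatrix}=\Pi^\tra\ge0,\qquad P=P^\tra\ge0,
\]
and $\Sigma=(A,B,\Pi)$ denotes the Popov triple. Let
\[
\gR(X)\defi A^\tra XA-(A^\tra XB+S)(R+B^\tra XB)^\dagger(B^\tra XA+S^\tra)+Q,
\]
where $\dagger$ stands for the Moore--Penrose pseudo-inverse. The minimum of (\ref{cost}) is $x_0^\tra X_k\,x_0$, where $X_k$ is generated by the Generalised Riccati Difference Equation GRDE($\Sigma$)
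\begin{equation}
\label{grde}
X_{k+1}=\gR(X_k),\qquad X_0=P,
\end{equation}
see \cite{RS}. Here the index counts the steps that remain to the end of the horizon.

Ferrante and Ntogramatzidis \cite{FN} proved that, if the constrained algebraic equation associated with (\ref{grde}) has a solution, then $X_k$ becomes constant after at most $n$ steps along the generalised null-space of the closed-loop matrix. What is left is an equation of smaller order. Their result belongs to a line of work that starts with the constant directions of \cite{BRS,GK} and continues in \cite{NF}. One of its striking features is that the bound on the number of steps does not involve the numerical values of the data. However, it gives no such information on the reduced equation, which is the whole equation when the closed-loop matrix is non-singular. The convergence of that part has been studied extensively, see e.g.\ \cite{CGS} and the quantitative results of \cite{DH,KMTM,STD}, but the constants in these estimates depend on Gramians, weights or stability margins, and degenerate with them.

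Our aim is to show that the whole equation obeys bounds that are free of the data. We consider the solutions for which
\begin{equation}
\label{mono}
\gR(P)\le P.
\end{equation}
These are exactly the non-increasing solutions. Condition (\ref{mono}) is the usual requirement on the terminal weight in receding-horizon control \cite{BGPK,MRRS}. It holds when $P$ is the cost matrix of any linear feedback with finite cost and, dually, when a Kalman filter is initialised with the stationary state covariance. Under (\ref{mono}) the sequence $X_k$ has a limit $X_\infty$. Let $R_k\defi R+B^\tra X_kB$, which in filtering is the covariance of the innovation, and let
\[
\vartheta_k\defi\sum_{i=1}^m\arcsin\sqrt{\lambda_i},\qquad
\lambda_1,\dots,\lambda_m\ \text{ the eigenvalues of }\ R_{k-1}^\dagger(R_{k-1}-R_k).
\]
We prove in Theorems \ref{thA} and \ref{thB} that (\ref{mono}) alone implies, for all $k\ge1$,
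\begin{equation}
\label{main}
X_{k-1}-X_k\le\frac nk\,(P-X_\infty)\qquad\text{and}\qquad\vartheta_k\le\frac\pi2\cdot\frac nk .
\end{equation}
Both inequalities are attained for $k=n$, and both are asymptotically attained when $n\to\infty$ and $n/k$ tends to any number in $(0,1]$ (Theorem \ref{thC}). The reduction of \cite{FN} fits into (\ref{main}) directly: if the nilpotency index is $\nu$ and the reduced order is $r$, then $n/k$ can be replaced by $r/(k-\nu)$ for $k>\nu$. By summing the second inequality we find that, for $k\ge2n$, the logarithm of the pseudo-determinant of $R_k$ is within $O(n^2/k)$ of its limit, with an absolute constant and for any number of inputs. Some hypothesis like (\ref{mono}) is needed, because an increasing solution can make a large step arbitrarily late (Remark \ref{remneed}).

The closest earlier data-independent estimates that we know of concern sums of $n$ exponentials. When $B=0$ the equation is linear, and the first inequality in (\ref{main}) is a discrete relative of the pointwise Nikolskii-type inequalities of Borwein and Erd\'elyi \cite{BE}. For a single input, the summed form of the second is a discrete relative of the endpoint inequality of K\'os \cite{Kos}, with the constant obtained by Denisov, see \cite{Erd}. An estimate of that kind controls the sum of all the remaining steps, and bounds a single relative decrement of $R_k$ only by $O(n^2/k)$. In (\ref{main}) each of these decrements is $O(n^2/k^2)$, with the optimal constant. In prediction theory the decay of partial autocorrelations is usually studied for a fixed spectral density \cite{BG,Bin}, whereas Corollary \ref{corarma} is uniform over all ARMA processes of given orders. To our knowledge, (\ref{main}) is new also for the standard Riccati difference equation.

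Three ideas are borrowed. The factorisation of the first decrement $P-X_1$ is the starting point of the Chandrasekhar recursions \cite{MSK}. The triangle inequality for principal angles is taken from \cite{Ner,QZL}. The way we use it, by comparing the length of an orbit with the distance between its ends, is analogous to the speed limit of Mandelstam and Tamm \cite{MT}.

\section{Non-increasing solutions and the algebraic equation}
We first record two known facts from linear algebra. For a symmetric matrix $M$ we write $|x|^2_M\defi x^\tra Mx$.

\begin{lemma}
\label{lemschur}
Let $M=\left[\begin{smallmatrix}M_{11}&M_{12}\\M_{12}^\tra&M_{22}\end{smallmatrix}\right]\ge0$. Then $\ker M_{22}\subseteq\ker M_{12}$, and
\[
\left|\begin{bmatrix}x\\u\end{bmatrix}\right|^2_M=|x|^2_{M_{11}-M_{12}M_{22}^\dagger M_{12}^\tra}+\big|u+M_{22}^\dagger M_{12}^\tra x\big|^2_{M_{22}}.
\]
\end{lemma}

Let $\gE$ and $\gF$ be subspaces of $\real^N$ of the same dimension $d$, with orthonormal basis matrices $E$ and $F$. Their \emph{principal angles} are the $d$ numbers in $[0,\pi/2]$ whose cosines are the singular values of $E^\tra F$. We denote the sum of these angles by $\dist(\gE,\gF)$.

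\begin{lemma}[\cite{QZL}, see also \cite{Ner}]
\label{lemtri}
The function $\dist$ satisfies the triangle inequality on the set of $d$-dimensional subspaces of $\real^N$.
\end{lemma}

For symmetric matrices $0\le M'\le M$ of size $m$, let
\[
\vartheta(M,M')\defi\sum_i\arcsin\sqrt{\lambda_i},
\]
where $\lambda_i\in[0,1]$ are the eigenvalues of $M^\dagger(M-M')$. Thus $\vartheta_k=\vartheta(R_{k-1},R_k)$. The non-zero $\lambda_i$ are the non-zero eigenvalues of the form $M-M'$ relative to the form $M$ on $\real^m/\ker M$. It follows that
\begin{equation}
\label{inv}
\vartheta\big(\diag(V^\tra MV,I),\ \diag(V^\tra M'V,I)\big)=\vartheta(M,M')\quad\text{if}\quad\ima V+\ker M=\real^m.
\end{equation}

As in \cite{FN}, we set $R_X\defi R+B^\tra XB$, $S_X\defi A^\tra XB+S$, $K_X\defi R_X^\dagger S_X^\tra$ and $A_X\defi A-BK_X$. The Constrained Generalised Discrete Algebraic Riccati Equation CGDARE($\Sigma$), studied in \cite{FN2}, consists of the conditions $X=\gR(X)$ and $\ker R_X\subseteq\ker S_X$. For $X\ge0$, Lemma \ref{lemschur} shows that the inclusion is automatic and that
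\begin{equation}
\label{square}
\ell(x,u)+|Ax+Bu|^2_X=|x|^2_{\gR(X)}+|u+K_Xx|^2_{R_X}.
\end{equation}
Hence $|x|^2_{\gR(X)}$ is the minimum over $u$ of the left-hand side, and $\gR$ preserves the order of positive semidefinite matrices.

\begin{lemma}
\label{lemlim}
Let (\ref{mono}) hold. Then $X_k$ is non-increasing and tends to a solution $X_\infty\ge0$ of CGDARE($\Sigma$). With $Z\defi A_{X_\infty}$ and $R_\infty\defi R_{X_\infty}$, the differences $\Delta_k\defi X_k-X_\infty$ satisfy
\begin{equation}
\label{hom}
|x|^2_{\Delta_{k+1}}=\min_v\big(|v|^2_{R_\infty}+|Zx+Bv|^2_{\Delta_k}\big).
\end{equation}
\end{lemma}
\begin{proof}
Since $\gR$ preserves the order, $0\le X_{k+1}\le X_k$, and the limit exists. Exchanging two infima gives
\[
|x|^2_{X_\infty}=\inf_k\,\inf_u\big(\ell(x,u)+|Ax+Bu|^2_{X_k}\big)=|x|^2_{\gR(X_\infty)}.
\]
To obtain (\ref{hom}), write (\ref{square}) for $X=X_\infty$, add $|Ax+Bu|^2_{\Delta_k}$ to both sides, and minimise over $v=u+K_{X_\infty}x$.
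\end{proof}

\section{GRDE and the homogeneous equation}
In this section we prove the first inequality in (\ref{main}). When all the matrices involved are invertible, the inverse of $\Delta_k$ satisfies a linear recursion. We begin with this case.

\begin{lemma}
\label{lemreg}
Let $F$ be invertible, let $G=G^\tra\ge0$, and let $Y_{k+1}=F(Y_k+G)F^\tra$ with $Y_0=I$. If $Y_1\ge I$, then $\frac1k\tr(I-Y_k^{-1})$ is non-increasing for $k\ge1$.
\end{lemma}
\begin{proof}
The matrices $D_j\defi Y_{j+1}-Y_j$ satisfy $D_{j+1}=FD_jF^\tra$, and are therefore positive semidefinite. Let $d_k(j)\defi\tr(Y_k^{-1}D_j)$, so that
\[
s_k\defi\tr(I-Y_k^{-1})=\sum_{j=0}^{k-1}d_k(j).
\]
From $Y_{k+1}\ge Y_k$ we get $d_{k+1}(j)\le d_k(j)$. From the two recursions we also get
\[
d_{k+1}(j+1)=\tr\big((Y_k+G)^{-1}D_j\big)\le d_k(j).
\]
Averaging these inequalities yields
\[
k\,s_{k+1}=\sum_{j=0}^{k-1}\big[(k-j)\,d_{k+1}(j)+(j+1)\,d_{k+1}(j+1)\big]\le(k+1)\,s_k.\qedhere
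\]
\end{proof}

The pseudo-inverse is not continuous, so that the singular case cannot be reached by an arbitrary perturbation. The perturbation used in the next proof is controlled from both sides.

\begin{lemma}
\label{lemsing}
Let $H$ be square, let $W=W^\tra\ge0$, and define $\Phi$ on positive semidefinite matrices by
\[
|\xi|^2_{\Phi(\Psi)}=\min_v\big(|v|^2_W+|H\xi+B_1v|^2_\Psi\big),
\]
where $B_1$ is any matrix of suitable size. If $\Phi(I)\le I$, then $\frac1k\tr(I-\Phi^k(I))$ is non-increasing for $k\ge1$.
\end{lemma}
\begin{proof}
Suppose first that $W>0$ and that $H$ is invertible. For $\Psi>0$ we have $\Phi(\Psi)=H^\tra(\Psi^{-1}+G)^{-1}H$ with $G=B_1W^{-1}B_1^\tra$. Lemma \ref{lemreg} then applies to $Y_k=\Phi^k(I)^{-1}$ with $F=H^{-1}$.

Suppose next that $W>0$ and $\Phi(I)<I$. The iterates depend continuously on $H$, and the strict inequality survives small perturbations. The claim follows by approximating $H$ with invertible matrices.

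In the general case, let $\Phi_\varepsilon$ be the map obtained by replacing $W$ with $W+\varepsilon I$. The form $|\xi|^2_{\Phi_\varepsilon^k(I)}$ is the minimum of a cost over $k$ steps, and this cost decreases to the unperturbed one as $\varepsilon\downarrow0$. Exchanging infima, we find $\Phi_\varepsilon^k(I)\downarrow\Phi^k(I)$. Given $c\in(0,1)$, we can thus choose $\varepsilon\in(0,1-c)$ such that $\Phi'\defi c^2\Phi_\varepsilon$ satisfies $\Phi'(I)<I$. The map $\Phi'$ is obtained from $\Phi_\varepsilon$ by replacing $H$ with $cH$, so that the claim holds for $\Phi'$. Since $\Phi(a\Psi)\ge a\,\Phi(\Psi)$ for $0\le a\le1$, induction gives
\[
c^{2k}\,\Phi^k(I)\le(\Phi')^k(I)\le\Phi_\varepsilon^k(I).
\]
Hence $(\Phi')^k(I)\to\Phi^k(I)$ as $c\to1$, for each $k$.
\end{proof}

We can now state the main result of this section.

\begin{theorem}
\label{thA}
Let $X_k$ be the solution of (\ref{grde}), and let $\gR(P)\le P$. Then the sequence $\frac1k\tr\big[(P-X_\infty)^\dagger(P-X_k)\big]$ is non-increasing, and for all $k\ge1$
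\begin{equation}
\label{eqA}
0\le X_{k-1}-X_k\le\frac{\rank(P-X_k)}{k}\,(P-X_\infty)\le\frac nk\,(P-X_\infty).
\end{equation}
\end{theorem}
\begin{proof}
We may assume $\Delta_0\ne0$. Write $\Delta_0=M^\tra M$ with $M$ of full row rank, and let $\Psi_k\defi(M^\dagger)^\tra\Delta_kM^\dagger$. Since $0\le\Delta_k\le\Delta_0$, we have $\Delta_k=M^\tra\Psi_kM$ and $I=\Psi_0\ge\Psi_1\ge\dots\ge0$. Setting $x=M^\dagger\xi$ in (\ref{hom}) shows that $\Psi_{k+1}=\Phi(\Psi_k)$, where $\Phi$ is the map of Lemma \ref{lemsing} with $H=MZM^\dagger$, $B_1=MB$ and $W=R_\infty$. Let
\[
s_k\defi\tr(I-\Psi_k)=\tr\big[\Delta_0^\dagger(P-X_k)\big].
\]
By that lemma $s_k/k$ is non-increasing, which gives $s_k-s_{k-1}\le s_k/k$ for $k\ge2$. The same is true for $k=1$, because $s_0=0$. The eigenvalues of $I-\Psi_k$ lie in $[0,1]$, so that $s_k\le\rank(P-X_k)$. Finally, $\Psi_{k-1}-\Psi_k$ is positive semidefinite with trace $s_k-s_{k-1}$, and is therefore at most $(s_k/k)I$. Multiplying by $M^\tra$ and $M$ gives (\ref{eqA}).
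\end{proof}

\begin{remark}
The matrix $X_{k-1}$ solves exactly the algebraic equation in which $Q$ is replaced by $Q+X_{k-1}-X_k$, an observation which goes back to \cite{BGPK}. Under (\ref{mono}), Theorem \ref{thA} is therefore a backward error estimate: stopping the iteration amounts to changing $Q$ by a matrix between $0$ and $(n/k)P$.
\end{remark}

\section{The angles between shifted subspaces}
The second inequality in (\ref{main}) rests on a property of block Toeplitz matrices. Let $c_j=c_{-j}^\tra$, $j\in\mathbb Z$, be real square matrices such that
\[
\Gamma_N\defi[\,c_{i-j}\,]_{0\le i,j<N}\ge0\qquad\text{for all }N.
\]
Define the matrices $\Lambda_0\ge\Lambda_1\ge\dots\ge0$ by
\begin{equation}
\label{lambda}
|w_0|^2_{\Lambda_k}=\min_{w_1,\dots,w_k}\big|(w_0,w_1,\dots,w_k)\big|^2_{\Gamma_{k+1}}.
\end{equation}
For a stationary process with covariances $c_j$, the matrix $\Lambda_k$ is the error covariance of the best linear estimate of one sample from the following $k$.

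\begin{proposition}
\label{proptoep}
Let $k,L\ge1$, let $e\defi\rank\Lambda_{k-1}$ and let $h\defi\rank\,[\,c_{L+i-j}\,]_{0\le i,j<k}$. Then
\[
L\;\vartheta(\Lambda_{k-1},\Lambda_k)\le\frac\pi2\,\big(h+(L-k)\,e\big).
\]
\end{proposition}
\begin{proof}
By factorising $\Gamma_{L+k}$ we find matrices $y_0,\dots,y_{L+k-1}$ with $y_i^\tra y_j=c_{i-j}$. Consider the subspaces
\[
\gE_s\defi\ima\,[\,y_s\ \ \cdots\ \ y_{s+k-1}\,],\qquad s=0,\dots,L.
\]
All of them have dimension $d=\rank\Gamma_k$. The matrix $\Lambda_j$ is the Gram matrix of the component of $y_0$ orthogonal to $\ima[\,y_1\ \cdots\ y_j\,]$. Hence $\rank\Gamma_{j+1}=\rank\Gamma_j+\rank\Lambda_j$, and
\begin{equation}
\label{dke}
d=\sum_{j=0}^{k-1}\rank\Lambda_j\ge k\,e.
\end{equation}

We first compute the length of one step. Let $\gF\defi\ima[\,y_1\ \cdots\ y_{k-1}\,]$, and write the orthogonal decompositions $\gE_0=\gF\oplus\gE'$ and $\gE_1=\gF\oplus\gE''$. Both $\gE'$ and $\gE''$ have dimension $d-\dim\gF=e$. Let $P'$ and $P''$ be the orthogonal projections onto them, and let $b\defi P'y_0$. Then $\ima b=\gE'$ and
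\[
\Lambda_{k-1}=b^\tra b,\qquad\Lambda_{k-1}-\Lambda_k=b^\tra P''b.
\]
The non-zero eigenvalues of $\Lambda_{k-1}^\dagger(\Lambda_{k-1}-\Lambda_k)$ are thus those of $b\,(b^\tra b)^\dagger b^\tra P''=P'P''$. They are the non-zero squared cosines of the $e$ principal angles between $\gE'$ and $\gE''$. The other principal angles between $\gE_0$ and $\gE_1$ vanish. Therefore
\begin{equation}
\label{step}
\dist(\gE_0,\gE_1)=\frac\pi2\,e-\vartheta(\Lambda_{k-1},\Lambda_k).
\end{equation}
The Gram matrix of $y_s,\dots,y_{s+k}$ does not depend on $s$, so that $\dist(\gE_s,\gE_{s+1})$ has this same value for $s=0,\dots,L-1$.

We now compare the two ends. The number of principal angles between $\gE_0$ and $\gE_L$ that differ from $\pi/2$ is the rank of $[\,y_{L+i}^\tra y_j\,]_{0\le i,j<k}$, which is $h$. By (\ref{dke}), Lemma \ref{lemtri} and (\ref{step}),
\[
\frac\pi2\,(ke-h)\le\frac\pi2\,(d-h)\le\dist(\gE_0,\gE_L)\le L\Big(\frac\pi2\,e-\vartheta(\Lambda_{k-1},\Lambda_k)\Big).
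\]
Rearranging gives the statement.
\end{proof}

The partial autocorrelations of an autoregressive process of order $p$ vanish beyond lag $p$, see e.g.\ \cite{BD}. This fact is the time series counterpart of the finite-time convergence found in \cite{FN}, and is the case $q=0$ of the following result.

\begin{corollary}
\label{corarma}
Let $\eta_t$ be the stationary solution of $\sum_{l=0}^pa_l\,\eta_{t-l}=\sum_{l=0}^qb_l\,\epsilon_{t-l}$, where $\epsilon_t$ is a scalar white noise of positive variance, the coefficients are real, the $b_l$ are not all zero, and $\sum_la_lz^l\ne0$ for $|z|\le1$. Then its partial autocorrelations $\phi_k$ satisfy
\[
|\phi_k|\le\sin\frac{\pi\,q}{2\,(k+q-p)}\qquad\text{for all }k>p.
\]
\end{corollary}
\begin{proof}
Here $\Lambda_k=(1-\phi_k^2)\Lambda_{k-1}>0$, so that $e=1$ and $\vartheta(\Lambda_{k-1},\Lambda_k)=\arcsin|\phi_k|$. Take $L=k+q-p$. The covariances satisfy $\sum_la_lc_{s-l}=0$ for $s>q$. If $i\ge p$ and $j<k$, then $L+i-j>q$. Each row of $[\,c_{L+i-j}\,]$ with index $i\ge p$ is therefore a combination of the previous $p$ rows, and $h\le p$. Proposition \ref{proptoep} gives $L\arcsin|\phi_k|\le\pi q/2$.
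\end{proof}

\section{Convergence of the Generalised Riccati Difference Equation}
We now show that every non-increasing solution of GRDE($\Sigma$) gives rise to a positive semidefinite Toeplitz sequence, even when $A$ is unstable and $R_k$ is singular.

\begin{lemma}
\label{lemembed}
Let (\ref{mono}) hold and let $R_0\ne0$. Let $V$ be a basis matrix of $\ima R_0$ such that $V^\tra R_0V=I$. Then there is a sequence $c_j=c_{-j}^\tra$, with $\Gamma_N\ge0$ for all $N$, such that
\begin{enumerate}
\item $\Lambda_k=\diag(V^\tra R_kV,\,I)$ for all $k\ge0$;
\item $\rank\,[\,c_{k+i-j}\,]_{0\le i,j<k}\le\rank(P-X_k)$ for all $k\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu\defi n+m$, and write $P-X_1=C^\tra C$ with $C\in\real^{\mu\times n}$. In terms of $v_t\defi u_t+K_Px_t$, system (\ref{sys}) reads $x_{t+1}=A_Px_t+Bv_t$. Summing (\ref{square}) with $X=P$ along a trajectory, we find
\begin{equation}
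\label{passive}
J_N(x_0,u)=|x_0|^2_P+\sum_{t=0}^{N-1}\big(|v_t|^2_{R_0}-|Cx_t|^2\big).
\end{equation}

Let $x_0=0$. Then $v_0=u_0$, the sum in (\ref{passive}) is non-negative, and the minimum of $J_{k+1}$ for a given $v_0$ is
\[
\ell(0,v_0)+|Bv_0|^2_{X_k}=|v_0|^2_{R_k}.
\]
Choosing $v_0\in\ker R_0$ and $v_t=0$ for $t\ge1$, the non-negativity of the sum shows that $CA_P^{\,t}B$ vanishes on $\ker R_0$ for all $t\ge0$. The components of the inputs $v_t$ along $\ker R_0$ thus have no effect on (\ref{passive}), and we can restrict the inputs to $\ima V$.

Now let $\tilde B\defi[\,BV\ \ O\,]\in\real^{n\times\mu}$. In other words, we append inputs with unit weight that do not act on the state. Along $x_{t+1}=A_Px_t+\tilde B\tilde v_t$ with $x_0=0$, the form
\begin{equation}
\label{form}
\sum_{t=0}^{N-1}\big(|\tilde v_t|^2-|Cx_t|^2\big)
\end{equation}
is non-negative. For $N=k+1$, its minimum for a given $\tilde v_0$ is represented by the matrix $\diag(V^\tra R_kV,I)$.

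The substitution $\tilde v_t=w_t+Cx_t$ is invertible and gives $w_0=\tilde v_0$. It turns the system into $x_{t+1}=Fx_t+\tilde Bw_t$, with $F\defi A_P+\tilde BC$, and it turns (\ref{form}) into
\[
\sum_{t=0}^{N-1}\big(|w_t|^2+2\,w_t^\tra Cx_t\big)=\big|(w_0,\dots,w_{N-1})\big|^2_{\Gamma_N},
\]
where $c_0\defi I$ and $c_j\defi CF^{j-1}\tilde B$ for $j\ge1$. This proves that $\Gamma_N\ge0$ and, by (\ref{lambda}), it proves \emph{(1)}.

Let us turn to \emph{(2)}. Since $c_{k+i-j}=(CF^i)(F^{k-1-j}\tilde B)$, the rank in question is at most the codimension of
\[
\bigcap_{i=0}^{k-1}\ker CF^i=\bigcap_{i=0}^{k-1}\ker CA_P^{\,i},
\]
where the equality holds because $F$ and $A_P$ agree on $\ker C$. Taking $v=0$ and an arbitrary $x_0$ in (\ref{passive}), we obtain
\[
P-X_k\ge\sum_{i=0}^{k-1}(CA_P^{\,i})^\tra(CA_P^{\,i}).
\]
This codimension is therefore at most $\rank(P-X_k)$.
\end{proof}

The central result of the paper follows.

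\begin{theorem}
\label{thB}
Let $X_k$ be the solution of (\ref{grde}), and let $\gR(P)\le P$. Then, for all $k\ge1$,
\begin{equation}
\label{eqB}
\vartheta_k\le\frac\pi2\cdot\frac{\rank(P-X_k)}k\le\frac{\pi\,n}{2\,k}.
\end{equation}
In particular, $\cos^2\!\big(\frac{\pi n}{2k}\big)\,R_{k-1}\le R_k\le R_{k-1}$ for $k\ge n$.
\end{theorem}
\begin{proof}
If $R_0=0$, then all the $R_k$ vanish and $\vartheta_k=0$. Otherwise, take the sequence of Lemma \ref{lemembed}. Since $\ker R_0\subseteq\ker R_{k-1}$, property (\ref{inv}) gives $\vartheta_k=\vartheta(\Lambda_{k-1},\Lambda_k)$. Proposition \ref{proptoep} with $L=k$ yields (\ref{eqB}). For $k\ge n$, it follows that each eigenvalue of $R_{k-1}^\dagger(R_{k-1}-R_k)$ is at most $\sin^2\frac{\pi n}{2k}$, which is the last assertion.
\end{proof}

We now add up these estimates. Let $\pdet M$ denote the product of the non-zero eigenvalues of $M$, and let
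\[
\gamma(k,n)\defi\exp\Big(\frac{\pi^2n^2}{4\,(k-n+1)}\Big),\qquad k\ge n.
\]

\begin{corollary}
\label{cordet}
Let $\gR(P)\le P$ and $k\ge n$. Then
\[
R_\infty\le R_k\le\gamma(k,n)\,R_\infty\qquad\text{and}\qquad\pdet R_k\le\gamma(k,n)\,\pdet R_\infty.
\]
\end{corollary}
\begin{proof}
For $j>k$ we have $\vartheta_j\le\frac{\pi n}{2j}<\frac\pi2$, so that $R_j$ and $R_{j-1}$ have the same null-space. The ratio $\pdet R_j/\pdet R_{j-1}$ is the product of the squared cosines of the angles whose sum is $\vartheta_j$. As $\cos a\cos b\ge\cos(a+b)$ for $a,b\in[0,\pi/2]$, this ratio is at least $\cos^2\frac{\pi n}{2j}$. In view of Theorem \ref{thB}, both claims follow once we show that $\prod_{j>k}\cos^{-2}\frac{\pi n}{2j}\le\gamma(k,n)$.

For $0\le x<1$, Euler's product and Bernoulli's inequality give
\[
\cos\frac{\pi x}2=\prod_{i\ge1}\Big(1-\frac{x^2}{(2i-1)^2}\Big)\ge(1-x^2)^{\pi^2/8}.
\]
It remains to observe that
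\[
\prod_{j>k}\Big(1-\frac{n^2}{j^2}\Big)^{-1}=\frac{(k+n)!\,(k-n)!}{(k!)^2}=\prod_{i=0}^{n-1}\Big(1+\frac n{k-i}\Big)\le\exp\frac{n^2}{k-n+1}.\qedhere
\]
\end{proof}

The ranks that appear in (\ref{eqA}) and (\ref{eqB}) allow us to take advantage of the reduction in \cite{FN}.

\begin{corollary}
\label{corred}
Let $\gR(P)\le P$. Let $\gU\defi\ker Z^n$, where $Z=A_{X_\infty}$, let $\nu$ be the least non-negative integer with $\ker Z^\nu=\gU$, and let $r\defi n-\dim\gU$. Then, for $k>\nu$,
\[
X_{k-1}-X_k\le\frac r{k-\nu}\,(X_\nu-X_\infty)\qquad\text{and}\qquad\vartheta_k\le\frac\pi2\cdot\frac r{k-\nu}.
\]
For $k\ge\nu+r$, Corollary \ref{cordet} holds with $\gamma(k-\nu,r)$ in place of $\gamma(k,n)$.
\end{corollary}
\begin{proof}
By \cite[Theorem 5.1]{FN}, $\Delta_k\,\gU=\{0\}$ for $k\ge\nu$. In the present setting this also follows from (\ref{hom}), which gives $0\le\Delta_k\le(Z^k)^\tra\Delta_0Z^k$. Hence $\rank(X_\nu-X_k)\le r$. Apply Theorems \ref{thA} and \ref{thB} to the solution that starts from $X_\nu$, and repeat the proof of Corollary \ref{cordet}.
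\end{proof}

If the system is stabilisable, the upper bound on $R_k$ extends to every terminal weight.

\begin{corollary}
\label{corany}
Let $(A,B)$ be stabilisable. Then CGDARE($\Sigma$) has a largest positive semidefinite solution $X_+$, and for every $P\ge0$, whether or not (\ref{mono}) holds,
\[
R+B^\tra X_kB\le\gamma(k,n)\,(R+B^\tra X_+B)\qquad\text{for all }k\ge n.
\]
\end{corollary}
\begin{proof}
Let $F=A-BK$ be asymptotically stable, and define $Q_K$ by $|x|^2_{Q_K}=\ell(x,-Kx)$. Let $\bar P\defi\sum_{t\ge0}(F^t)^\tra(Q_K+P)F^t$. Then $\bar P\ge P$ and $\gR(\bar P)\le Q_K+F^\tra\bar PF\le\bar P$. Every solution $X\ge0$ of CGDARE($\Sigma$) satisfies $X\le Q_K+F^\tra XF$, and hence $X\le\bar P$ and $X\le\gR^k(\bar P)$. Thus the limit of $\gR^k(\bar P)$ is the largest positive semidefinite solution. Since $X_k\le\gR^k(\bar P)$, the claim follows from Corollary \ref{cordet} applied to $\bar P$.
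\end{proof}

\begin{remark}
Let (\ref{mono}) hold, and consider the receding-horizon law $u=-Kx$ with $K=K_{X_{k-1}}$. With $F$ and $Q_K$ defined from this $K$ as above, we have $X_k=Q_K+F^\tra X_{k-1}F\ge Q_K+F^\tra X_kF$. The infinite-horizon cost matrix $Y$ of this law therefore satisfies $Y\le X_k$, and
\[
R+B^\tra YB\le\gamma(k,n)\,R_\infty\qquad\text{for }k\ge n.
\]
The left-hand side gives the cost of the closed-loop response to an impulse at the input. If $X_\infty$ is the optimal infinite-horizon cost matrix, a horizon of order $n+n^2/\varepsilon$ thus rejects input disturbances within a factor $e^\varepsilon$ of the optimum, for any such plant and weights.
\end{remark}

The bounds do not depend on the data, and so they pass to continuous time.

\begin{corollary}
Let $\dot X=A^\tra X+XA+Q-XBB^\tra X$, with $Q\ge0$, $X(0)=P\ge0$ and $\dot X(0)\le0$. Then $X(t)$ decreases to a limit $X(\infty)$ and, for $t>0$,
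\[
-\dot X(t)\le\frac nt\,\big(P-X(\infty)\big),\qquad\tr\big[\big(-B^\tra\dot X(t)B\big)^{1/2}\big]\le\frac{\pi n}{2t}.
\]
\end{corollary}
\begin{proof}
Differentiating the equation shows that $\dot X(t)$ is congruent to $\dot X(0)$, so that $X(t)\ge0$ is non-increasing. Let $Q_h\ge0$ be the solution at time $h$ that starts from zero. Let $A_h$ solve $\dot A_h=A_h(A-BB^\tra Q_h)$ with $A_0=I$, and let $G_h\defi\int_0^hA_sBB^\tra A_s^\tra\,ds$. Direct differentiation shows that the flow over time $h$ is
\[
X\mapsto Q_h+A_h^\tra X(I+G_hX)^{-1}A_h.
\]
This is the map $\gR$ of the triple $(A_h,G_h^{1/2},\diag(Q_h,I))$. Apply Theorems \ref{thA} and \ref{thB} with $h=t/k$, and let $k\to\infty$. Since $G_h/h\to BB^\tra$, the ratio $\vartheta_k/h$ tends to $\tr[(-B^\tra\dot X(t)B)^{1/2}]$.
\end{proof}

\section{The systems that attain the bounds}
To place a large step at a prescribed time we use the following simple construction.

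\begin{lemma}
\label{lemdelay}
Consider a single-input problem of order $n$ that satisfies (\ref{mono}). There is a single-input problem of order $n+1$ that satisfies (\ref{mono}) and whose angles are $\vartheta'_{k+1}=\vartheta_k$ for $k\ge1$.
\end{lemma}
\begin{proof}
Delay the input by one step. The new state is $(x,w)$, its successor is $(Ax+Bw,\,u)$, and the running cost is $\ell(x,w)$. As terminal cost take $|x|^2_P+|w+K_Px|^2_{R_0}$, whose minimum over $w$ is $|x|^2_P$. By induction, the optimal cost over $k+1$ steps is $\ell(x,w)+|Ax+Bw|^2_{X_k}$. For $k=0$, by (\ref{square}), this equals $|x|^2_{X_1}+|w+K_Px|^2_{R_0}$, so that (\ref{mono}) holds. Setting $x=0$ gives $R'_{k+1}=R_k$.
\end{proof}

\begin{theorem}
\label{thC}
The following statements hold within the class of single-input problems of order $n$ that satisfy (\ref{mono}).
\begin{enumerate}
\item For $k=n$, there is a problem with $\vartheta_k=\pi/2$ and with $|x|^2_{X_{k-1}-X_k}=|x|^2_{P-X_\infty}>0$ for some $x$.
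\item Let $k=k(n)\ge n$, with $n/k\to\rho\in(0,1]$ as $n\to\infty$. There is a sequence of problems for which $\frac kn\,\vartheta_k\to\frac\pi2$.
\item For $k(n)$ as in (2), there is a sequence of problems and of vectors $x$ for which
\[
\frac kn\cdot\frac{|x|^2_{X_{k-1}-X_k}}{|x|^2_{P-X_\infty}}\to1.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For \emph{(1)}, take $\Pi=0$, $P=I$, and the shift register which maps $(x^1,\dots,x^n)$ to $(u,x^1,\dots,x^{n-1})$. Then $X_j=\diag(I_{n-j},O)$ for $j\le n$. Hence $R_{n-1}=1$ and $R_n=0$, and the first coordinate vector is a suitable $x$.

In the other two cases, Theorems \ref{thA} and \ref{thB} leave only the lower estimates to be proved. It is enough to find problems of order at most $n$, since we can append decoupled states with zero weight. For large $n$, let $d\defi\lfloor\sqrt n\rfloor$, and let $N=2h+1$ be the odd element of $\{n-d-2,\,n-d-1\}$.

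Let us prove \emph{(2)}. Let $A$ be a real orthogonal matrix of size $N$ with the distinct eigenvalues $e^{2\pi{\rm i}j/k}$, $|j|\le h$, and let $B$ be a cyclic vector for $A$. Take $Q=0$, $S=0$, $R=1$ and $P=\beta I$. Then $\gR(P)\le A^\tra PA=P$. From $x_0=0$, the inputs $u_0=1,u_1,\dots,u_t$ lead to $x_{t+1}=f(A)B$, where $f(z)=\sum_su_sz^{t-s}$. Denoting by $\|f\|$ the Euclidean norm of the coefficients, we get
\[
R_t=\min\big\{\|f\|^2+\beta\,|f(A)B|^2:\ f\text{ real and monic of degree }t\big\}.
\]
For $t\ge N$ and $\beta\to\infty$, this tends to the minimum $\sigma_t$ of $\|f\|^2$ over those $f$ that vanish on the spectrum of $A$. The choice $f=z^k-1$ shows that $\sigma_k\le2$.

We next bound $\sigma_{k-1-d}$ from below; note that $k-1-d\ge N$. Let $c\defi\cos\frac{\pi N}{2k}>0$. Each $k$-th root of unity $e^{{\rm i}\omega}$ outside the spectrum of $A$ satisfies $|\cos(\omega/2)|\le c$. Let $T_d$ be the Chebyshev polynomial of degree $d$. Then
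\[
g(z)\defi2\,c^d\,z^{d/2}\;T_d\Big(\frac{z^{1/2}+z^{-1/2}}{2c}\Big)
\]
is a monic polynomial of degree $d$, and $|g|\le2c^d$ at those roots. If $f$ is monic of degree $k-1-d$ and vanishes on the spectrum of $A$, then $fg$ is monic of degree $k-1$, and
\[
1=\frac1k\sum_{z^k=1}f(z)\,g(z)\,z^{1-k}\le2c^d\cdot\frac1k\sum_{z^k=1}|f(z)|\le2c^d\,\|f\|.
\]
Thus $\sigma_k/\sigma_{k-1-d}\le8c^{2d}$. For $\beta$ large enough it follows that
\[
\prod_{t=k-d}^k\cos^2\vartheta_t=\frac{R_k}{R_{k-1-d}}\le9\,c^{2d},
\]
and so $\cos^2\vartheta_t\le(9c^{2d})^{1/(d+1)}$ for some $t\in\{k-d,\dots,k\}$. Applying Lemma \ref{lemdelay} $k-t$ times, we obtain a problem of order at most $N+d\le n$ in which this inequality holds at step $k$. Its right-hand side tends to $\cos^2(\pi\rho/2)$, and therefore $\liminf\vartheta_k\ge\pi\rho/2$.

Let us prove \emph{(3)}. Let $L\defi k+d$ and $\varepsilon\defi d^{-1/2}$, and define $\lambda\in(0,1)$ by $\lambda^{2L}=\varepsilon$. Consider the real sequence
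\[
\eta_t\defi\lambda^{t-k+1}D(t-k+1),\qquad D(s)\defi\sum_{|j|\le h}e^{2\pi{\rm i}js/L}.
\]
It can be written as $\eta_t=CA^tx$ with $A$ real, asymptotically stable and of size $N$. Take $B=0$, $\Pi=0$ and $P=\sum_{t\ge0}(CA^t)^\tra CA^t$. Then (\ref{mono}) holds, $X_\infty=0$, and $|x|^2_{X_{k-1}-X_k}=\eta_{k-1}^2=N^2$. Since $D$ has period $L$,
\[
|x|^2_P=\sum_{t\ge0}\eta_t^2=\frac1{1-\varepsilon}\sum_{s=1-k}^{d}\lambda^{2s}D(s)^2.
\]
The sum of $D^2$ over a period is $NL$, so that the terms with $|s|\le d$ contribute at most $\varepsilon^{-d/L}NL$ to the last sum. Each of the other values of $s$ lies at a distance $i>d$ from $L\mathbb Z$, and satisfies $|D(s)|\le L/(2i)$ and $\lambda^{2s}\le1/\varepsilon$. Each distance occurs at most twice, so that these terms contribute at most $L^2/(2d\varepsilon)$. As $n\to\infty$ we have $\varepsilon\to0$, $\varepsilon^{-d/L}\to1$ and $d\varepsilon\to\infty$, while $L/N$ remains bounded. Hence $|x|^2_P\le(1+o(1))NL$. The claim follows from $N/n\to1$ and $L/k\to1$.
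\end{proof}

\begin{remark}
\label{remneed}
Two scalar examples show the limits of results of this kind. If $A=2$, $B=R=1$ and $Q=S=0$, the solution that starts from $P=3/(1+2\cdot4^{k-1})$ increases to $3$, and has $X_{k-1}=1$ and $X_k=2$. Thus no bound that tends to zero with $k$ holds for the steps of increasing solutions. If instead $B=0$, $\Pi=0$ and $A$ is slightly smaller than $1$, then (\ref{mono}) holds and $X_k-X_\infty=A^{2k}(P-X_\infty)$. Thus the decrement in Theorem \ref{thA} cannot be replaced by the distance from the limit. Corollary \ref{cordet} shows that this distance does obey a data-independent bound along $\ima B$, when it is measured against $R_\infty$.
\end{remark}

\section{Concluding remarks}
The nilpotent part of the generalised Riccati difference equation was known to settle in a time bounded by the order of the system. For non-increasing solutions with positive semidefinite weights, we have shown that the order also bounds the size of every later step, and that the constants $1$ and $\pi/2$ in these bounds cannot be lowered. The extremal values have been found for $k=n$ and in the limit where $n$ and $k$ grow in proportion. We have not determined them for fixed $n<k$, and we do not claim that the constant $\pi^2/4$ in the summed estimate of Corollary \ref{cordet} is optimal.

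\end{document}
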